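\documentclass[prb,nofootinbib,raggedfooter]{revtex4}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\head}[1]{\textbf{\emph{#1.}}---}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\M}{{\cal M}}
\newcommand{\D}{{\cal D}}

\begin{document}
\title{Exact Hermitian duality and Anderson transition\\ for trees of non-Hermitian spherical random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Independent spherical random matrices (grains) of class A, AI$^\dagger$ or AII$^\dagger$ are joined by point contacts along an arbitrary finite tree. The spectral parameter acts on the internal sites of the grains, and no contact occupies more than half of a grain. For every real replica index $n\ge0$, the two-point replica partition function of this non-Hermitian system is proven to equal a suitably normalised replica partition function of a Hermitian tree with Dyson index $\beta=2$, $1$ or $4$, taken at an imaginary energy. No large parameter is involved. The replica limit expresses the pair correlation of complex eigenvalues through the Hermitian spectral form factor. On the Cayley tree we obtain the exact location of a non-Hermitian Anderson transition, in all three classes and for any number of channels. On one side of it, and at the critical point, the eigenvectors seen from the root are localised. On the other side they have an explicit positive fractal dimension, and the local self-energy loses continuity in the spectral parameter as the tree grows.
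\end{abstract}

\maketitle

\section{Introduction}

\head{A coincidence in zero dimensions}Kanzieper \cite{K}, building on Nishigaki and Kamenev \cite{NK}, recovered the eigenvalue correlations of complex Ginibre matrices from a fermionic replica partition function. That function is the $n$-fold integral known from the Gaussian Unitary Ensemble, with the squared distance between two complex eigenvalues in place of an imaginary frequency. Its continuation to $n=0$ was a conjecture in Ref.~\cite{K}. That paper asks why the procedure works, and hopes that some of the exact structure survives outside zero dimensions.

The coincidence has recently become a tool. Besides the Ginibre class A there are two generic non-Hermitian classes \cite{HKKU}, those of complex symmetric (AI$^\dagger$) and complex self-dual (AII$^\dagger$) matrices. Their eigenvalues do not form a Coulomb gas \cite{XCR}. Chen, Xiao, Liu and Ryu \cite{CXLR} obtained their bulk pair correlations by continuing the large-$N$ replica $\sigma$ models of the orthogonal and symplectic ensembles. The conjectural step in this duality is spelled out by Fyodorov \cite{F}.

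\head{Extended systems}These arguments concern a single random matrix, where nothing can localise. For one-dimensional band matrices of class A, rigorous results are available on characteristic polynomials \cite{SS} and on local spectral statistics \cite{Han}. Non-Hermitian Anderson transitions are commonly classified through Hermitisation \cite{Luo}, which leads to the classes AIII, CI and DIII, and not to those of Wigner and Dyson. Localisation on directed random graphs has been studied by the cavity method \cite{MN}.

For Hermitian systems the solvable setting is a tree \cite{ACAT}. Trees of random scatterers \cite{net} and of $\sigma$ models \cite{Z} have long been studied, and fractal eigenfunctions were found on finite Cayley trees \cite{frac}. Rigorous results on the mobility edge include Ref.~\cite{AW}.

\head{Results of this paper}We show that the duality is an exact identity for a family of extended systems: trees of spherical random matrices joined by energy-independent contacts, none of which occupies more than half of a grain. Theorem 1 holds at finite size, in the three classes, and for all real $n\ge0$, so that the replica limit needs no continuation. It maps the \emph{difference} of two non-Hermitian Green functions onto the \emph{imaginary part} of a Hermitian one. Theorem 2 uses this map to locate the Anderson transition of the non-Hermitian Cayley tree and to find the fractal dimension of its eigenvectors at the root. We know of no earlier exactly located Anderson transition in the classes AI$^\dagger$ and AII$^\dagger$.

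The mechanism is group theoretic. The moment identity behind Lemma 1 is the polynomial case of Flensted-Jensen's reduction of real spherical functions to complex groups \cite{FJ}. We turn it into an identity in law and show that it passes through the Schur complements which build the tree. The analysis of the Cayley tree follows the directed polymer picture of Refs.~\cite{DS,frac} and the instability idea of Refs.~\cite{ACAT,AW}.

Section II defines the ensembles and states the theorems. They are proven in Secs.~III and IV, and discussed in Sec.~V. The Appendix evaluates the matrix integrals.

\section{Tree ensembles: Definitions and main results}

\head{Preliminaries}For $\beta=2$, let ${\cal V}_k$ consist of all complex $k\times k$ matrices. For $\beta=1$ it consists of those with $Z=Z^\sharp:=Z^{\rm T}$. For $\beta=4$ it consists of the $2k\times2k$ matrices with $Z=Z^\sharp:=JZ^{\rm T}J^{-1}$, where $J=1\otimes i\sigma_2$. In the last case an index labels a $2\times2$ block, Kramers pairs are counted once, and $\det$ means the square root of the ordinary determinant. The Hermitian elements of ${\cal V}_k$ are the Hermitian matrices over ${\mathbb F}={\mathbb R},{\mathbb C},{\mathbb H}$ for $\beta=1,2,4$. We write $\Delta_j$ for the leading $j\times j$ minor, $\im Z=(Z-Z^\dagger)/2i$, and
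\[
\nu_k=1+\frac\beta2(k-1),\qquad w(Z)=\frac1{\det(1+ZZ^\dagger)} .
\]
A \emph{spherical} matrix has density proportional to $w^{2\nu_k}$ on ${\cal V}_k$. For $\beta=2$ it is the ratio of two Ginibre matrices \cite{Kr}. A \emph{Cauchy} matrix has density proportional to $w^{\nu_k}$ on the Hermitian elements. Its Cayley transform belongs to Dyson's circular ensemble \cite{Hua,Br}.

The \emph{angles of a pair} $Z_1,Z_2\in{\cal V}_k$ are the principal angles $\theta_1,\dots,\theta_k\in[0,\pi/2]$ between the graphs of $Z_1$ and $Z_2$. They satisfy
\begin{equation}\label{sigma}
\sigma(Z_1,Z_2):=|\det(Z_1-Z_2)|^2\,w(Z_1)\,w(Z_2)=\prod_j\sin^2\theta_j .
\end{equation}
The \emph{angles of a single matrix} $Z$ with $\im Z\ge0$ are defined by letting $\cos\theta_j$ be the singular values of the reflection matrix $f=(i-Z)(i+Z)^{-1}$. The numbers $\sin^2\theta_j$ are then absorption probabilities.

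\head{The non-Hermitian tree}Take a finite tree. Each vertex $v$ carries $m_v\ge0$ internal sites, with $N=\sum_vm_v\ge1$. Each edge $e$ has an amplitude $t_e>0$ and $W_e\ge1$ port sites at either end. We assume throughout that
\begin{equation}\label{half}
2W_e\le d_v:=m_v+\sum_{e'\ni v}W_{e'}\qquad\text{whenever } e\ni v .
\end{equation}
With independent spherical matrices $S_v\in{\cal V}_{d_v}$, set
\begin{equation}\label{model}
{\sf H}=\bigoplus_vS_v+\sum_e\begin{pmatrix}0&t_e\\ t_e&0\end{pmatrix}_{\!e},\qquad
\D(z)=\frac{|\det({\sf H}-z\Pi)|^2}{(1+|z|^2)^N}\prod_vw(S_v).
\end{equation}
The block labelled $e$ couples the two groups of ports of $e$, and $\Pi$ projects onto the internal sites. The zeros $z_1,\dots,z_N$ of $\D$ are the eigenvalues of the matrix ${\cal H}\in{\cal V}_N$ obtained by eliminating the ports, that is, of the Schur complement of ${\sf H}$.

Cut an edge $e$ and choose one of the two branches. Its \emph{self-energy} is $Z_e(z)=t_eG\,t_e$, where $G$ is the block of $({\sf H}_{\rm branch}-z\Pi)^{-1}$ on the ports of $e$.

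\head{The Hermitian tree}For each edge draw two independent spherical matrices $S_e,S_e'\in{\cal V}_{W_e}$. Let $\theta_j$ be the angles of the pair $(t_e^2S_e,t_e^2S_e')$, and put
\[
V_e={\rm diag}\,\tan(\theta_j/2),\qquad \xi_e=\sigma(S_e,S_e')/\det V_e^2 .
\]
Define $\hat{\sf H}$ and $\hat Z_e$ as above, with independent Cauchy matrices $H_v$ in place of $S_v$ and with $V_e$ in place of $t_e$. Set
\begin{equation}\label{dual}
\hat\D(z)=\frac{|\det(\hat{\sf H}-z\Pi)|^2}{|z+i|^{2N}}\prod_vw(H_v)\prod_e\xi_e .
\end{equation}
The $N$ zeros of $\hat\D$ are real. Writing them as $\tan(\varphi_j/2)$, we define the form factor $F(q)=\langle|\sum_je^{iq\varphi_j}|^2\rangle$.

\head{Duality}The law of the non-Hermitian model is invariant under rotations of the Riemann sphere of $z$ (Sec.~III\,C). Any two distinct points can therefore be taken to be $\pm z$ with $0<|z|\le1$.

\begin{theorem}
Let $\beta\in\{1,2,4\}$, let the tree satisfy (\ref{half}), and let $0<|z|\le1$.

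(a) For every real $n\ge0$ there is $c_n>0$, independent of $z$, such that
\begin{equation}\label{replica}
\big\langle\D(z)^n\,\D(-z)^n\big\rangle=c_n\,\big\langle\hat\D(i|z|^2)^n\big\rangle .
\end{equation}

(b) For every branch, the angles of the pair $(Z_e(z),Z_e(-z))$ have the same joint law as the angles of $\hat Z_e(i|z|^2)$.

(c) Let ${\bf x}_i$ be the stereographic image of $z_i$ on the unit sphere, and $P_\ell$ the Legendre polynomial. For every $\ell\ge1$,
\begin{equation}\label{pair}
\Big\langle\sum_{i,j=1}^NP_\ell({\bf x}_i\cdot{\bf x}_j)\Big\rangle
=\ell^2(\ell+1)^2\sum_{q\ge\ell}\frac{(q-1)!^2}{(q-\ell)!\,(q+\ell+1)!}\;F(q).
\end{equation}
\end{theorem}

Equation (\ref{pair}) determines the entire two-point function. For a single grain, $F$ is the form factor of the circular ensemble, and (\ref{pair}) is a finite-$N$ counterpart of the relation proposed in Ref.~\cite{CXLR}.

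\head{Anderson transition}Now take the rooted tree of depth $L$ in which every vertex above the last level has $K\ge1$ children. Let $W_e=W$, $t_e=t$ and $m_v=m\ge W$. For an internal site $o$ of the root, write
\[
\big[(z-{\cal H})^{-1}\big]_{oo}=\sum_i\frac{a_i}{z-z_i}=\frac1{z-\phi_L(z)} .
\]
The weight $a_i$ is the product of the amplitudes at $o$ of the biorthonormal right and left eigenvectors. We shall see that $\langle\sum_i|a_i|^2\rangle=1$. Hence ${\mathbb P}_L=\langle\sum_i|a_i|^2\delta_{a_i}\rangle$ is a probability law for a weight $a$, and $|a_i|^2$ plays the part of a Hermitian intensity $|\psi_i(o)|^2$.

With $S$ spherical in ${\cal V}_W$, define
\begin{equation}\label{lambda}
\lambda(s)=\kappa_{\beta W/2}(s)\,\kappa_{\nu_W}(s)\,
\Big\langle\big[\Delta_1(\psi(SS^\dagger))\,\Delta_1(\psi(S^\dagger S))\big]^s\Big\rangle ,
\end{equation}
\[
\kappa_\mu(s)=\frac{\Gamma(\mu+s)\Gamma(\mu+1-s)}{\Gamma(\mu)\Gamma(\mu+1)},\qquad
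\psi(y)=\frac{1+y}{t^2+y/t^2}.
\]

\begin{theorem}
Fix $\beta,K,W,t$ and $m\ge W$, and let $L\to\infty$.

(a) If $K\lambda(\frac12)\le1$, the laws of $\ln|a|$ under ${\mathbb P}_L$ are tight. Moreover,
$\sup_L\langle\sigma(\phi_L(z),\phi_L(-z))\rangle\to0$ as $z\to0$.

(b) If $K\lambda(\frac12)>1$, then, in ${\mathbb P}_L$-probability,
\begin{equation}\label{dim}
-\frac{\ln|a|^2}{\ln N}\longrightarrow D=\min_{0<s\le1}\frac{\ln[K\lambda(s)]}{s\ln K}\in(0,1],
\end{equation}
and $D=1$ if and only if $\lambda'(1)\le\ln K$. Moreover, there is $c>0$ such that
$\limsup_L\langle\sigma(\phi_L(z),\phi_L(-z))\rangle\ge c$ for all sufficiently small $z\ne0$.
\end{theorem}

For $W=1$, put $h=|\ln t^2|$. The average in (\ref{lambda}) is then $\sinh[(1-2s)h]/[(1-2s)\sinh h]$. Localisation holds exactly when
\begin{equation}
\frac{\sinh h}{h}\ \ge\ \frac K2\quad({\rm AI}^\dagger),\qquad
\frac{\sinh h}{h}\ \ge\ \frac{\pi^2K}{16}\quad({\rm A}),\qquad
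\frac{\sinh h}{h}\ \ge\ \frac{9\pi^2K}{128}\quad({\rm AII}^\dagger),
\end{equation}
and $D=1$ exactly when $2h\coth h+2/\beta-1\le\ln K$. If $\ln K>1+2/\beta$, lowering $t$ from $1$ to $0$ thus takes the system from $D=1$, through $0<D<1$, into the localised phase.

\section{Replica partition functions on a tree}

\subsection{Symmetries}

The facts collected here are classical \cite{Hua,FK}. Put $\Omega=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Let ${\mathbb G}_k$ be ${\rm GL}(2k,{\mathbb C})$ for $\beta=2$, and the identity component of $\{g:g^\sharp\Omega g=\Omega\}$ otherwise. An element with blocks $a,b,c,d$ acts by $gZ=(aZ+b)(cZ+d)^{-1}$ on ${\cal V}_k$, compactified by passing to graphs. Let ${\mathbb U}_k$ be the unitary subgroup, and ${\mathbb K}_k\subset{\mathbb U}_k$ the centraliser of $\Omega$, which is the stabiliser of $Z=i$.

The group ${\mathbb U}_k$ acts transitively and preserves the spherical law. Its orbits on pairs are labelled by the angles, with representatives $\pm i\tan(\theta/2)$. The group ${\mathbb K}_k$ preserves the Cauchy law. Its orbits on $\{\im Z\ge0\}$ are labelled by the angles, with representatives $i\tan^2(\theta/2)$. A pair, or a single matrix, is called \emph{uniform} if it has been moved by an independent Haar element of ${\mathbb U}_k$, or of ${\mathbb K}_k$, respectively.

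For $\im Z\ge0$ put $\hat w(\pm Z)=|\det(Z+i)|^{-2}$, and assign to $-Z$ the angles of $Z$. Then $\hat w=w$ on Hermitian matrices, and
\begin{equation}\label{sigmahat}
4^k\,\hat w(Z)\det\im Z=\prod_j\sin^2\theta_j .
\end{equation}
Define $\hat\sigma$ by the first equality in (\ref{sigma}), with $\hat w$ for $w$. It is ${\mathbb K}_k$-invariant, just as $\sigma$ is ${\mathbb U}_k$-invariant.

With $\Lambda_S=(1+SS^\dagger)^{1/2}$ and $\Lambda'_S=(1+S^\dagger S)^{1/2}$, the map
\begin{equation}\label{uS}
u_SZ=\Lambda'_S\,(Z-S)^{-1}\Lambda_S+S^\dagger
\end{equation}
belongs to ${\mathbb U}_k$ and sends $S$ to $\infty$. Hence $w(u_SZ)=\sigma(S,Z)$. For Hermitian $S$ one has $-u_S\in{\mathbb K}_k$ and $\hat w(u_SZ)=\hat\sigma(S,Z)$.

We shall also use that the logarithm of an almost everywhere positive semi-algebraic function on a compact real algebraic manifold has exponential tails. The law of a vector of such logarithms has a real-analytic Fourier transform, which is nonzero on a dense set. It may therefore be \emph{cancelled} from both sides of a convolution identity between finite measures.

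\subsection{A single grain}

Fix $n\ge0$, and let $\delta(X)=(\Delta_j(X)/\Delta_{j-1}(X))_{j\le k}$, with $\Delta_0=1$. For $\theta\in(0,\pi/2]^k$, define two finite measures on $(0,\infty)^k$:
\[
\M_\theta=\big\langle w(Z_1)^nw(Z_2)^n;\ |\delta(Z_1-Z_2)|^2\in\cdot\,\big\rangle,\qquad
\hat\M_\theta=\big\langle[4^k\hat w(Z)]^n;\ \delta(\im Z)\in\cdot\,\big\rangle .
\]
Here $(Z_1,Z_2)$ and $Z$ are uniform with angles $\theta$. Let $*$ denote coordinatewise multiplicative convolution, and $\perp$ the list $(\pi/2,\dots,\pi/2)$. The measure $\hat\M_\perp$ is the unit for $*$.

\begin{lemma}
One has $\M_\theta=\M_\perp*\hat\M_\theta$. A finite measure $\mu$ on unordered lists of nonzero angles is determined by $\int\mu(d\theta)\M_\theta$.
\end{lemma}

\emph{Proof.} For $g\in{\mathbb G}_k$, let $Z_1$ and $Z_2$ be the images of $i$ and $-i$. The matrix $g\Omega g^{-1}$ equals $i$ on the graph of $Z_1$ and $-i$ on that of $Z_2$. Its lower left block is therefore $M(g)=2i(Z_1-Z_2)^{-1}$. Let $\Phi(g)$ be any monomial in the trailing principal minors of $M(g)$.

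The function $\Phi$ is regular on ${\mathbb G}_k$ and right ${\mathbb K}_k$-invariant, and $\Phi(1)=1$. Left translation by a map $Z\mapsto aZa'+b$, with $a$ lower and $a'$ upper triangular, multiplies it by a constant. These maps contain a Borel subgroup, so $\Phi$ is a highest weight vector. Consequently
\[
\Phi(g)=(v,\pi(g)e),
\]
where $\pi$ is an irreducible finite-dimensional holomorphic representation, unitary on ${\mathbb U}_k$, and $e$ is a ${\mathbb K}_k$-fixed unit vector. Since $({\mathbb U}_k,{\mathbb K}_k)$ is a symmetric pair, $e$ spans the space of fixed vectors \cite{Hel}.

Take $g={\rm diag}(y^{1/2},y^{-1/2})$ with $y=\tan(\theta/2)$, so that $\pi(g)$ is Hermitian. Schur orthogonality and projection onto $e$ give
\[
\int_{{\mathbb U}_k}|\Phi(ug)|^2du=\frac{\|v\|^2}{\dim\pi}\,(e,\pi(g^2)e),\qquad
\int_{{\mathbb K}_k}\Phi(ug^2)\,du=(e,\pi(g^2)e).
\]
It follows that
\begin{equation}\label{FJ}
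\int_{{\mathbb U}_k}|\Phi(ug)|^2du=\int_{{\mathbb U}_k}|\Phi(u)|^2du\ \int_{{\mathbb K}_k}\Phi(ug^2)\,du .
\end{equation}
The first two integrals concern uniform pairs with angles $\theta$ and $\perp$. In the third, $M=(\im Z)^{-1}$ with $Z$ uniform with angles $\theta$. Thus (\ref{FJ}) equates all joint integer moments of two bounded random vectors, and hence their laws. By Jacobi's formula, the leading minors of a matrix are ratios of trailing minors of its inverse. This proves the first claim for $n=0$. By (\ref{sigma}) and (\ref{sigmahat}), passing to $n>0$ multiplies each of the three measures by $\prod_j(\sin^2\theta_j/x_j)^n$, with its own list of angles. The identity is preserved.

For the second claim, cancel $\M_\perp$ and remove the factor $\prod_jx_j^{-n}$. What remains is the distribution of $\delta(\im Z)$ under the finite ${\mathbb K}_k$-invariant measure with radial part $\prod_j\sin^{2n}\theta_j\,\mu(d\theta)$. By Harish-Chandra's formula, the spherical functions of the symmetric space $\{\im Z>0\}$ are the ${\mathbb K}_k$-averages of $\prod_j\delta_j(\im Z)^{s_j}$. The spherical transform of our measure is thus known, and it determines the measure \cite{Hel}. $\square$

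\subsection{Adding a grain and a contact}

\head{Recursion}Root the tree. At a vertex, split the sites into the $W$ ports leading to the parent (block 2) and the other $k$ sites (block 1). By (\ref{half}), $k\ge W$. Let $Z\in{\cal V}_k$ be the direct sum of $z1_{m_v}$ and the self-energies of the children. The self-energy passed to the parent is $t^2\Sigma^{-1}$, where
\begin{equation}\label{schur}
\Sigma(Z)=S_{22}+S_{21}(Z-S_{11})^{-1}S_{12}.
\end{equation}
Give the grain the weight
\[
\chi(Z)=|\det(S_{11}-Z)|^2\,\frac{w(S)\,w(Z)}{w(\Sigma)},
\]
and the contact the weight $w(\Sigma^{-1})/w(t^2\Sigma^{-1})$. At the root $W=0$ and $\chi=\sigma(S,Z)$. Since $w(\Sigma^{-1})/w(\Sigma)=|\det\Sigma|^2$, successive Schur complements show that \emph{$\D(z)$ is the product of all the weights}.

For every $X\in{\cal V}_W$,
\begin{equation}\label{cov}
\sigma(S,Z\oplus X)=\chi(Z)\,\sigma(\Sigma,X).
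\end{equation}
As a function of $X$, the right side determines both $\chi$ and $\Sigma$. Hence the substitution $S\mapsto(u\oplus u')S$, $Z\mapsto uZ$, with $u\in{\mathbb U}_k$ and $u'\in{\mathbb U}_W$, leaves $\chi$ unchanged and sends $\Sigma$ to $u'\Sigma$. It also preserves the law of $S$. This has three consequences.

First, for an input pair $(Z_1,Z_2)$, the joint law of the two weights and the two outputs depends only on the input angles. Second, the output pair is uniform given its angles and the weights. Third, taking $u$ to act by the same element of ${\rm SU}(2)$ on all internal sites shows that the joint law of the functions $\D(z)$ and $Z_e(z)$ is invariant under rotations of the $z$-sphere.

We may now define two kernels on angles:
\begin{align*}
{\sf G}(\theta,\cdot)&=\big\langle\chi(Z_1)^n\chi(Z_2)^n;\ \text{angles of }(\Sigma(Z_1),\Sigma(Z_2))\in\cdot\,\big\rangle,\\
{\sf C}(\theta,\cdot)&=\Big\langle\prod_{i=1,2}\big[w(Z_i)/w(t^2Z_i)\big]^n;\ \text{angles of }(t^2Z_1,t^2Z_2)\in\cdot\,\Big\rangle .
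\end{align*}
The inputs are uniform with angles $\theta$, of sizes $k$ and $W$ respectively. Inversion belongs to ${\mathbb U}_W$, so one step of the recursion is described by the product ${\sf GC}$.

All of this holds for the Hermitian tree, with $\hat w,\hat\sigma,{\mathbb K}$ and ${\rm SO}(2)$ in place of $w,\sigma,{\mathbb U}$ and ${\rm SU}(2)$. There the input is a single matrix. The kernel $\hat{\sf G}$ carries the weight $\hat\chi(Z)^n$. The kernel $\hat{\sf C}$ describes $Z\mapsto VZV$ with the weight $[\xi\,\hat w(Z)/\hat w(VZV)]^n$. All weights are bounded. Indeed, $\hat\sigma\le\sigma\le1$ and $V\le1$, while $\xi\le4^W\sigma(S_e,S_e')/\sigma(t^2S_e,t^2S_e')$ is bounded for fixed $t$.

Below, $\propto$ means equality up to a positive factor that does not depend on $\theta$.

\begin{lemma}
For $k\ge W\ge1$, $t>0$ and $n\ge0$, one has ${\sf GC}\propto\hat{\sf G}\hat{\sf C}$ on lists of nonzero angles. For $n=0$ the two kernels are equal.
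\end{lemma}

\emph{Proof.} Write ${\sf G}\M_\theta=\int{\sf G}(\theta,d\theta')\M_{\theta'}$, and similarly for the other kernels. Let $|_W$ denote projection onto the first $W$ coordinates.

\emph{Step 1: affine maps.} Suppose that a uniform input is sent to
\begin{equation}\label{affine}
Z'=B'(uZ)B+{\rm const},\qquad\text{with}\quad({\rm weight})\times w(Z')=\omega\,w(uZ).
\end{equation}
Here $u\in{\mathbb U}_k$, the full-rank $k\times W$ and $W\times k$ matrices $B,B'$, and the number $\omega$ are independent of the input, and $B'=B^\sharp$ if $\beta\ne2$. Write $B$ as a unitary times an upper triangular matrix, and $B'$ as a lower triangular matrix times a unitary. The unitary factors preserve $w$ and are absorbed, with $u$, into the uniform input. The triangular factors multiply the $j$th squared minor by $\Delta_j(B^\dagger B)\Delta_j(B'B'^\dagger)$. Thus $\M_\theta|_W$ is convolved with the law of $\delta(B^\dagger B)\,\delta(B'B'^\dagger)$, weighted by $\omega^{2n}$.

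In the Hermitian case $B$ has entries in ${\mathbb F}$ and $B'=B^\dagger$. Then $\hat\M_\theta|_W$ is convolved with the law of $\delta(B^\dagger B)$, weighted by $\omega^n$. In both cases the output angles are almost surely nonzero.

\emph{Step 2: the contact.} Make the output uniform by applying $u_X$, with $X$ spherical, and then a Haar element of the stabiliser of $\infty$. The latter is absorbed into the laws of $X$ and of the input. By (\ref{uS}), the map $Z\mapsto u_X(t^2Z)$ has the form (\ref{affine}), with
\[
u=u_{X/t^2},\qquad B^\dagger B=\psi(XX^\dagger),\qquad B'B'^\dagger=\psi(X^\dagger X),\qquad
\omega=t^{4W}\frac{w(X)}{w(X/t^2)} .
\]
In the Hermitian case take $X$ Cauchy and $u=u_{V^{-1}XV^{-1}}$. Hence there are measures ${\sf T}$ and $\hat{\sf T}$, independent of $\theta$, such that
\begin{equation}\label{contact}
{\sf C}\M_\theta={\sf T}*\M_\theta,\qquad \hat{\sf C}\hat\M_\theta=\hat{\sf T}*\hat\M_\theta .
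\end{equation}

\emph{Step 3: the grain.} The output is already uniform. Put $S_{12}=\Lambda_{S_{11}}B$ and $S_{21}=B'\Lambda'_{S_{11}}$. Then (\ref{schur}) has the form (\ref{affine}), with $u=u_{S_{11}}$ and $\omega=w(S)/w(S_{11})$. Let $\gamma_x$ denote independent gamma variables of shape $x$, and define
\begin{equation}\label{AJ}
{\sf A}={\rm law\ of}\ \Big(\frac{\gamma_{\beta(k-j+1)/2}}{\gamma_{1+2n+\beta(k+j-1)/2}}\Big)_{j\le W},\qquad
{\sf J}_k={\rm law\ of}\ \Big(\frac{\gamma_{1+\beta(k-j)/2}}{\gamma_{2+2n+\beta(k+j-2)/2}}\Big)_{j\le k}.
\end{equation}
The weighted laws of $B$ and $B'$ are computed in the Appendix, with the result
\begin{equation}\label{grain}
{\sf G}\M_\theta\propto{\sf A}*({\sf J}_k*\M_\theta)|_W,\qquad
\hat{\sf G}\hat\M_\theta\propto{\sf A}*\hat\M_\theta|_W .
\end{equation}

\emph{Step 4: independent pairs.} Let $\varpi_k$ be the law of the angles of two independent spherical matrices of size $k$. The Appendix shows that $\int\varpi_k(d\theta)\hat\M_\theta\propto{\sf J}_k$. By Lemma 1,
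\[
{\sf J}_k*\M_\perp\propto{\sf I}_k:=\int\varpi_k(d\theta)\,\M_\theta .
\]
Up to normalisation, ${\sf I}_k$ is the law of $|\delta(S-S')|^2$ for independent $S,S'$ of density proportional to $w^{2\nu_k+n}$. Their $W\times W$ corners have density proportional to $w^{2\nu_W+n}$ (Appendix). Therefore ${\sf I}_k|_W\propto{\sf I}_W$.

Next feed $Z=i$ into the Hermitian contact. The output $iV^2$ has the angles of $(t^2S_e,t^2S_e')$, and the weight is the $n$th power of
\[
\frac{\sigma(S_e,S_e')}{\sigma(t^2S_e,t^2S_e')}=t^{-4W}\frac{w(S_e)\,w(S_e')}{w(t^2S_e)\,w(t^2S_e')} .
\]
So $\hat{\sf C}(\perp,\cdot)\propto\varpi_W{\sf C}$. Integrate $\M$ against both sides. By (\ref{contact}) and Lemma 1,
\begin{equation}\label{TT}
\M_\perp*\hat{\sf T}\propto{\sf T}*{\sf I}_W .
\end{equation}

\emph{Step 5.} Combining these identities with Lemma 1, in sizes $k$ and $W$, we get
\[
{\sf GC}\M_\theta\ \propto\ {\sf T}*{\sf I}_W*{\sf A}*\hat\M_\theta|_W
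\ \propto\ \M_\perp*\hat{\sf T}*\hat{\sf G}\hat\M_\theta
\ =\ \M_\perp*\hat{\sf G}\hat{\sf C}\hat\M_\theta\ =\ \hat{\sf G}\hat{\sf C}\M_\theta .
\]
The second part of Lemma 1 gives ${\sf GC}\propto\hat{\sf G}\hat{\sf C}$. At $n=0$ both are probability kernels. $\square$

\subsection{Proof of Theorem 1 and the replica limit}

The scalar pair $(z,-z)$ and the number $i|z|^2$ have the same angle $\vartheta$, given by $\tan(\vartheta/2)=|z|$. The angles of a direct sum are those of the summands, and different children are independent. By Lemma 2 and induction from the leaves, the weighted laws of the angles on every edge agree in the two models, up to a factor independent of $z$. At $n=0$ this is (b).

At the root, $\langle\chi(Z_1)^n\chi(Z_2)^n\rangle$ is the total mass of $\M_\theta$, and $\langle\hat\chi(Z)^n\rangle$ is $4^{-kn}$ times that of $\hat\M_\theta$. They are proportional by Lemma 1, which proves (a).

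Both $\D$ and $\hat\D$ are bounded, and their logarithms have exponential tails. Expand the logarithm of (\ref{replica}) to order $n^2$ as $n\downarrow0$. It follows that the variances of $\ln[\D(z)\D(-z)]$ and of $\ln\hat\D(i|z|^2)$ differ by a constant. From (\ref{dual}),
\[
\hat\D(i|z|^2)=\hat\D(i)\prod_j\big|1-e^{i\varphi_j}\cos\vartheta\big|^2 .
\]
The ${\rm SO}(2)$ symmetry shifts all the $\varphi_j$ equally and leaves $\hat\D(i)$ unchanged. Thus $\ln\hat\D(i)$ and the sums $\sum_je^{iq\varphi_j}$, $q\ne0$, are mutually uncorrelated. Also, ${\rm Var}\ln\D(z)$ does not depend on $z$. For points ${\bf x},{\bf x}'$ of the sphere we obtain
\begin{equation}\label{covar}
{\rm Cov}\big(\ln\D({\bf x}),\ln\D({\bf x}')\big)={\rm const}+\sum_{q\ge1}\frac{F(q)}{q^2}\,r^q,\qquad
r=\cos^2\vartheta=\frac{1+{\bf x}\cdot{\bf x}'}2 .
\end{equation}
Up to a term independent of ${\bf x}$,
\[
\ln\D({\bf x})=-\sum_{\ell\ge1}\frac{2\ell+1}{\ell(\ell+1)}\sum_iP_\ell({\bf x}\cdot{\bf x}_i).
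\]
By rotation invariance, the coefficient of $(2\ell+1)P_\ell({\bf x}\cdot{\bf x}')$ on the left of (\ref{covar}) is the left side of (\ref{pair}) divided by $\ell^2(\ell+1)^2$. The same coefficient of $r^q$ is $q!^2/[(q-\ell)!(q+\ell+1)!]$ for $q\ge\ell$, and zero otherwise. This proves (c). $\square$

\section{Anderson transition on the Cayley tree}

From now on $n=0$. We call $\hat{\sf G}\hat{\sf C}$ a \emph{cell}. Realising its input as $i\tan^2(\theta/2)$ defines it for vanishing angles too. Formula (\ref{schur}) shows three things. The law of the output angles is continuous on $[0,\pi/2]^k$. If some input angle is nonzero, so is almost surely some output angle. If all input angles are nonzero, the output law has full support.

\subsection{Eigenvector weights as a delay time}

The function $\phi_L$ is the Schur complement (\ref{schur}) of the root onto $o$. Treat $o$ as a one-channel contact with $t=1$, and let $\hat Z(z)$ be the corresponding scalar Hermitian self-energy. By Lemma 2,
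\begin{equation}\label{phi}
\sigma(\phi_L(z),\phi_L(-z))\eqd\frac{4\,\im\hat Z(i\eta)}{|\hat Z(i\eta)+i|^2},\qquad\eta=|z|^2 .
\end{equation}
Let $z\to0$ and use rotation invariance. At every point $z$, the squared spherical derivative satisfies
\[
|\phi_L'(z)|^2\,\frac{(1+|z|^2)^2}{(1+|\phi_L(z)|^2)^2}\ \eqd\ \tau_L:=\frac{\hat Z'(0)}{1+\hat Z(0)^2}.
\]
The variable $\tau_L$ is the Wigner delay time of the Hermitian tree.

The poles $z_i$ solve $\phi_L(z)=z$, and $a_i=1/(1-\phi_L'(z_i))$. By (\ref{cov}) we may replace $\phi_L$ by $u\phi_L$, with an independent Haar $u\in{\rm SU}(2)$. For fixed $\phi_L$, the value $u\phi_L(z)$ is uniform on the sphere. Given that it equals $z$, the derivative has a uniform phase, and its modulus is the spherical derivative. Multiple solutions have probability zero by Sard's theorem. The area formula supplies the Jacobian $|1-\phi_L'|^2=|a|^{-2}$, so that for any test function $f\ge0$
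\begin{equation}\label{KR}
\Big\langle\sum_i|a_i|^2f(a_i)\Big\rangle=\int_0^{2\pi}\frac{d\varphi}{2\pi}\,
\Big\langle f\Big(\frac1{1-e^{i\varphi}\sqrt{\tau_L}}\Big)\Big\rangle .
\end{equation}
The choice $f=1$ gives the sum rule of Sec.~II. For the eigenvector statements it remains to show that $\tau_L$ is tight in case (a), and that $L^{-1}\ln\tau_L\to D\ln K$ in probability in case (b).

\subsection{Reduction to a branching random walk}

Feed $Z=i\eta{\cal T}$ into a cell, with ${\cal T}\ge0$ Hermitian over ${\mathbb F}$, and let $\eta\to0$. By (\ref{schur}), the output values of $\eta^{-1}\tan^2(\theta_j/2)$ tend to the eigenvalues of $A^\dagger{\cal T}A$, where
\[
A=H_{11}^{-1}H_{12}\,\Sigma_0^{-1}V\,\big[1+(V\Sigma_0^{-1}V)^2\big]^{-1/2}O,\qquad\Sigma_0=\Sigma(0).
\]
We have inserted an independent Haar unitary $O$ over ${\mathbb F}$, which does not affect the eigenvalues. The law of $A$ is then invariant on both sides under unitaries over ${\mathbb F}$.

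The input is ${\cal T}=1_m\oplus{\cal T}_1\oplus\dots\oplus{\cal T}_K$, with independent blocks whose laws are invariant under conjugation. Hence the $(1,1)$ entry $x_L$ of the output at height $L$ obeys a scalar recursion,
\begin{equation}\label{smooth}
x_L\eqd y+\sum_{c=1}^K\alpha_c\,x_{L-1}^{(c)} .
\end{equation}
Here $y,\alpha_1,\dots,\alpha_K>0$ are the squared norms of the blocks of the first column of $A$, and are independent of the copies $x^{(c)}_{L-1}$. At a leaf only $y$ is present. The delay time $\tau_L$ results from one last step of the same kind, with coefficients $y\ge0$ and $\alpha_c>0$ whose law does not depend on $L$. So it suffices to study $x_L$.

\begin{lemma}
For $s$ in a neighbourhood of $[0,1]$, $\langle\alpha_c^s\rangle=\lambda(s)=\lambda(1-s)<\infty$. At every vertex other than the root, $\langle y\rangle=m/W$.
\end{lemma}

\emph{Proof.} To find the law of $\alpha_c$, set all other input angles to zero. By ${\mathbb K}_k$-invariance these inputs may be placed at $\infty$, which deletes their sites. Corners of Cauchy matrices are Cauchy, so we are left with a cell with $k=W$.

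By (\ref{contact}) and (\ref{grain}), this cell multiplies the law of $\im Z_{11}$, for uniform $Z$, by an independent factor $\alpha$. The law of $\alpha$ is the first marginal of ${\sf A}*\hat{\sf T}$. Cancelling $\M_\perp$ in (\ref{TT}) gives $\hat{\sf T}={\sf T}*{\sf J}_W$. By (\ref{AJ}) and Step 2, $\langle\alpha^s\rangle=\lambda(s)$, which is finite for $-\frac12<s<\frac32$.

For the uniform version of $i\eta{\cal T}$, formula (\ref{uS}) shows that $\eta^{-1}\im Z_{11}$ tends in law to $(1+H^2)_{11}\,(O^\dagger{\cal T}O)_{11}$, with $H$ Cauchy and the two factors independent. Apply this to the input ${\cal T}=1_W$ and to its output. We get $(1+H^2)_{11}\,\alpha_c\eqd(1+H^2)_{11}\,\alpha$, and cancellation gives $\alpha_c\eqd\alpha$.

The input $Z=i$ shows that $\alpha$ is itself distributed as $\im Z_{11}$ for a uniform $Z$. The law of $Z_{11}$ is invariant under hyperbolic rotations about $i$. The average of $(\im Z_{11})^s$ over a circle of radius $\rho$ is the Legendre function $P_{-s}(\cosh\rho)=P_{s-1}(\cosh\rho)$. This proves the symmetry. In particular $\lambda(1)=1$, so any $W$ coordinates of the first column of $A$ have mean squared norm one. The value of $\langle y\rangle$ follows. $\square$

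By convexity, $\lambda$ is minimal at $s=\frac12$. Iterating (\ref{smooth}) gives
\[
x_L\eqd\sum_{|v|\le L}p_v\,y_v ,
\]
where $p_v$ is the product of the factors $\alpha$ along the path to $v$, and $y_v$ is independent of those factors.

\head{The case $K\lambda(\frac12)\le1$}If the inequality is strict, then $\langle x_L^{1/2}\rangle\le(m/W)^{1/2}\sum_j[K\lambda(\frac12)]^j$ is bounded in $L$.

At equality, $\sum_{|v|=j}p_v^{1/2}$ is a positive martingale of mean one. With probability at least $1-R^{-1/2}$, therefore, all $p_v\le R$. The contribution of this event to $\langle x_L\rangle$ is at most
\[
\frac mW\sum_{j\ge0}\Big\langle e^{X_j/2};\ \max_{i\le j}X_i\le\ln R\Big\rangle ,
\]
where $X_j$ is the random walk with step law $K\langle\alpha^{1/2};\ln\alpha\in\cdot\,\rangle$. Its steps have mean $K\lambda'(\frac12)=0$ and finite positive variance. For such a walk, the mean number of visits to a unit interval before it exceeds $\ln R$ is bounded uniformly in the interval \cite{Shi}. The sum is therefore finite, and $x_L$ is tight.

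\head{The case $K\lambda(\frac12)>1$}Put $\Psi(s)=\ln[K\lambda(s)]$, which is positive. For $0<s\le1$, subadditivity gives $\langle x_L^s\rangle\le C_se^{L\Psi(s)}$. Markov's inequality yields the upper bound $D\ln K$ on the growth rate.

For the lower bound we use two classical theorems on branching random walks \cite{Shi}. If $\Psi'(1)<\Psi(1)$, Biggins' martingale theorem says that $e^{-L\Psi(1)}\sum_{|v|=L}p_v$ has an almost surely positive limit. Its moment condition holds because $\lambda$ is finite beyond $s=1$. If $\Psi'(1)\ge\Psi(1)$, the infimum of $\Psi(s)/s$ over $s>0$ is attained in $(0,1]$. By the Hammersley--Kingman--Biggins theorem it equals the almost sure limit of $L^{-1}\max_{|v|=L}\ln p_v$.

In both cases $\sum_{|v|=L}p_v\ge K^{DL-o(L)}$. The leaf factors $y_v$ are positive, identically distributed and independent of the $p_v$. By Markov's inequality, the leaves with $y_v<\epsilon$ carry more than half of this sum with probability at most $2\,{\rm Prob}(y<\epsilon)$. This proves (\ref{dim}).

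Finally, $s\Psi'-\Psi$ is increasing. Hence $D=1$ exactly when $\Psi'(1)\le\Psi(1)$, that is, when $\lambda'(1)\le\ln K$.

\subsection{The order parameter}

In case (a), $\hat Z$ is a real rational function preserving the upper half-plane. Its partial fraction expansion gives
\[
\im\hat Z(i\eta)\le\eta\,\hat Z'(0)=\eta\,\tau_L\,\big(1+\hat Z(0)^2\big).
\]
The variable $\tau_L$ is tight. The law of $\hat Z(0)$, which is $V^2$ times a Cauchy variable, does not depend on $L$. Since $\sigma\le1$, the claim follows from (\ref{phi}).

In case (b), define the \emph{size} of a list of angles as $\max_i\sin^2\theta_i$. Let $p_j$ be a product of $j$ independent copies of $\alpha$, and $e$ an independent uniform unit vector in ${\mathbb F}^W$. By Cram\'er's theorem, ${\rm Prob}(p_j|e_1|^2>1)\ge\lambda(\frac12)^{j+o(j)}$. Fix $j$ for which this probability exceeds $4K^{-j}$.

Consider $j$ levels of cells, with $K^j$ inputs and one output. Set all angles to zero, including those of the internal sites, except in one input. We claim that for some $\delta\in(0,1)$
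\begin{equation}\label{amp}
\text{input size}\ge\delta\quad\Longrightarrow\quad{\rm Prob}(\text{output size}>\delta)>3K^{-j}.
\end{equation}
If not, there are counterexamples with $\delta\to0$, and we may assume that their inputs converge. If the limit is nonzero, the probability tends to one, by the first two properties of a cell. If the limit is zero, pass to a subsequence along which the rescaled input tends to some ${\cal T}$ of norm one. The ratio of output to input size then tends in law to the norm of the linearised output. This norm is at least the $(1,1)$ entry, which is distributed as $p_j(e,{\cal T}e)$ and so dominates $p_j|e_1|^2$ in law. The lower limit of the probability is at least $4K^{-j}$. Both alternatives are contradictions, and (\ref{amp}) follows.

The probability in (\ref{amp}) is lower semicontinuous in all the angles. By compactness there is $\delta'\in(0,\delta)$ such that (\ref{amp}) persists when the other inputs and the internal sites have size at most $\delta'$.

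Take any $z\ne0$ with $\sin^2\vartheta\le\delta'$, and let $\zeta_L$ be the size of the output at height $L$. The $K^j$ events that one input exceeds $\delta$ while all the others are at most $\delta'$ are disjoint. Therefore
\[
{\rm Prob}(\zeta_{L+j}>\delta)\ \ge\ 3\,{\rm Prob}(\zeta_L>\delta)\,{\rm Prob}(\zeta_L\le\delta')^{K^j}.
\]
The numbers ${\rm Prob}(\zeta_L>\delta)$ are positive, by full support, and cannot grow geometrically. Hence ${\rm Prob}(\zeta_L\le\delta')^{K^j}\le\frac12$ for infinitely many $L$.

At the root, the mean output size is continuous and positive on the compact set of inputs of size at least $\delta'$. So the mean of the right side of (\ref{phi}) exceeds a positive constant, independent of $z$, for infinitely many $L$. Theorem 2 is proven. $\square$

\section{Discussion}

For the ensembles studied here, the coincidence between the Ginibre and Hermitian replica integrals has a simple cause. A pair of non-Hermitian Green functions is a point of a complexified symmetric space. A Hermitian Green function at complex energy is a point of its real form. Equation (\ref{FJ}) relates the group element $g$ on the first to $g^2$ on the second, which is why the \emph{squared} distance between complex eigenvalues becomes an imaginary frequency. Integer moments suffice in Lemma 1 because the variables there are bounded.

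Nothing in the proof uses a determinantal structure or the Toda lattice, so the three classes are treated alike. The price is full isotropy across every cut of the system. We have proven nothing for graphs with loops, for Gaussian grains, for a spectral parameter acting on the ports, or for correlations of three or more eigenvalues. In particular, Theorem 1 makes no statement about the universality class of non-Hermitian transitions on lattices of dimension two or more.

\appendix
\section{Matrix integrals}

\head{Block coordinates}The following change of variables is of the type used by Hua \cite{Hua} and Pickrell \cite{Pi}. For $S\in{\cal V}_d$ with $d=k+W$, put
\[
S_{12}=\Lambda_{S_{11}}B,\qquad S_{21}=B'\Lambda'_{S_{11}},\qquad
S_{22}=B'S_{11}^\dagger B+\Lambda_{B'}\,\tilde S\,\Lambda'_B ,
\]
with $\tilde S\in{\cal V}_W$, and $B'=B^\sharp$ if $\beta\ne2$. On the graph $y=Sx$ make the unitary substitution
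\[
y_1\mapsto\Lambda_{S_{11}}^{-1}(y_1-S_{11}x_1),\qquad x_1\mapsto\Lambda_{S_{11}}'^{\,-1}(x_1+S_{11}^\dagger y_1).
\]
It turns $S$ into $\left(\begin{smallmatrix}0&B\\ B'&\Lambda_{B'}\tilde S\Lambda'_B\end{smallmatrix}\right)$ and divides $w$ by $w(S_{11})$. A Schur complement then gives
\[
w(S)=w(S_{11})\,w(B)\,w(B')\,w(\tilde S).
\]
The change of variables is triangular, with Jacobian $w(S_{11})^{-\beta W}[w(B)w(B')]^{-\nu_W}$. For Hermitian $S$ one has $B'=B^\dagger$, and the Jacobian is the square root of this expression.

Since $2\nu_d-\beta W=2\nu_k$, a matrix of density proportional to $w^{2\nu_d+n}$ has a $k\times k$ corner of density proportional to $w^{2\nu_k+n}$. In the same way, corners of Cauchy matrices are Cauchy. These statements hold for any block sizes.

With the weights $\omega^{2n}$ and $\omega^n$ of Step 1, the off-diagonal blocks have densities proportional to
\begin{equation}\label{Bdens}
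[w(B)w(B')]^p\quad\text{(spherical)},\qquad w(B)^p\quad\text{(Cauchy)},
\end{equation}
where $p=2\nu_d-\nu_W+2n=1+2n+\beta k+\frac\beta2(W-1)$.

\head{Beta integrals}We use Gindikin's beta integral of the second kind (Ref.~\cite{FK}, Ch.~VII) in the following form. Let $Y$ be a positive $l\times l$ matrix over a division algebra of real dimension $b$, with density proportional to
\[
(\det Y)^{x-1-b(l-1)/2}\,\det(1+Y)^{-x-x'} .
\]
Then the ratios $\delta_j(Y)$ are independent, and
\begin{equation}\label{beta}
\delta_j(Y)\eqd\gamma_{x-b(j-1)/2}\big/\gamma_{x'-b(l-j)/2}.
\end{equation}
For $Y=B^\dagger B$, with $B$ of size $k\times l$ and density proportional to a power of $w(B)$, one has $x=bk/2$.

For a Cauchy grain, take $b=\beta$, $l=W$ and $x+x'=p$. Then (\ref{beta}) is the law ${\sf A}$ of (\ref{AJ}).

For a spherical grain $B$ is complex, so $b=2$. The coordinates of $\delta(B^\dagger B)\,\delta(B'B'^\dagger)$ are independent, and the $j$th is found as follows.

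For $\beta=2$, the matrices $B$ and $B'$ are independent. We get the product of two independent copies of $\gamma_{k-j+1}/\gamma_{2n+k+j}$.

For $\beta=1$, we have $B'=B^{\rm T}$ and $x+x'=2p$. We get $(\gamma_{k-j+1}/\gamma_{4n+k+j+1})^2$, which splits by the duplication formula $\gamma_x^2\eqd4\gamma_{x/2}\gamma_{(x+1)/2}$.

For $\beta=4$, the matrix $B$ has size $2k\times2W$, and (\ref{Bdens}) is the ordinary determinant of $1+B^\dagger B$ to the power $-p$. We get the product of the ordinary ratios numbered $2j-1$ and $2j$,
\[
\frac{\gamma_{2k-2j+2}\;\gamma_{2k-2j+1}}{\gamma_{2n+2k+2j-2}\;\gamma_{2n+2k+2j-1}} .
\]
In each case the law is ${\sf A}*{\sf J}_k|_W$. This proves (\ref{grain}).

\head{Angles of an independent pair}Lebesgue measure on ${\cal V}_k$ induces the measure $\prod_{i<j}|y_i-y_j|^\beta dy$ on squared singular values. By invariance, $\varpi_k$ is the law of the angles of $(0,S)$ with $S$ spherical, for which $c_j=\cos^2\theta_j=1/(1+y_j)$. The $c_j$ thus have density proportional to $\prod_{i<j}|c_i-c_j|^\beta$ on $[0,1]^k$. So $\varpi_k$ is also the law of the angles of a single matrix $Z=X+iY$ whose reflection matrix $f$ is uniform in the unit ball of ${\cal V}_k$.

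The Cayley transform gives $df\propto\hat w(Z)^{2\nu_k}dX\,dY$. Include the weight $\hat w(Z)^n$, rescale $X$ by $(1+Y)^{1/2}$ on both sides, and integrate it out. The density of $Y$ is proportional to $\det(1+Y)^{-3\nu_k-2n}$. Formula (\ref{beta}) with $b=\beta$, $l=k$, $x=\nu_k$ and $x'=2\nu_k+2n$ gives $\int\varpi_k(d\theta)\hat\M_\theta\propto{\sf J}_k$, as used in Step 4.

\end{document}
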